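# Selecting Evidence in Lifted Gaussian Bayesian Networks: A Dichotomy and an Uncomputable Value of Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian Bayesian networks can be lifted no matter how their logical variables overlap. We show that overlaps become decisive once the evidence has to be chosen under a budget, to maximize information gain or variance reduction. The first result is a dichotomy for overlap patterns. If the overlaps are nested, every fixed model admits an additive approximation scheme that is polynomial in the domain sizes. Every other pattern has a fixed model without such a scheme, unless EXP = NEXP. The second result needs no complexity assumption. There is a single model with two logical variables and rational parameters whose optimal value per observation, under a budget proportional to the domain size, converges to a number that encodes the halting problem. Hence no algorithm can extrapolate this value to large domains with arbitrary guaranteed precision.

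## 1 Introduction and Related Work

Lifted inference describes interchangeable objects by logical variables (logvars) and reasons about all of them at once [Poole, 2003]. Discrete models with two logvars admit inference in time polynomial in the domain sizes [Van den Broeck, 2011], even with counting constraints [Kuželka, 2021]. Gaussian Bayesian networks (GBNs) allow more. Hartwig *et al.* [2021] construct a lifted joint distribution for any number of logvars with arbitrary overlaps, and its size does not depend on the domains.

This paper asks whether the advantage extends from answering queries to making decisions. We study the choice of the evidence itself. The value of a set of observations in a GBN has a closed form that does not depend on the observed numbers. For a fixed model, the only inputs are thus the domain sizes and the budget.

**Example 1** (Planning a study)**.** *Each patient $X$ has hidden traits $A(X)$, and each medicine $Y$ has hidden properties $B(Y)$. Tests $D_1(X,Y), D_2(X,Y),\dots$ give noisy linear measurements of both. With $n$ patients, $n$ medicines, and money for $\beta n$ tests, which tests should be run, and how much can be learned? Here the logvars* cross*: each occurs without the other, and they also occur together. In a study of wards $X$ and beds $Y$ with only $A(X)$ and $D(X,Y)$, they are* nested*.*

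For ground Gaussian models, maximizing information is NP-hard [Ko *et al.*, 1995], and greedy selection achieves the factor $1-1/e$ [Krause and Guestrin, 2005]. Radovilsky and Shimony [2008] and Mahalanabis and Štefankovič [2012] give approximation schemes for tree-like ground models. Our algorithm uses their idea of rounding messages. The ground hardness proofs place the instance in the model, so they say nothing about one fixed symmetric model. On the relational side, Apsel and Brafman [2011] lift utility maximization, and Ghosh and Ramakrishnan [2019] select observations greedily in probabilistic logic programs. We know of no classification of evidence selection in terms of domain sizes.

Bowen *et al.* [2024; 2025] prove that no algorithm approximates the values of all *subgroup tests*, which are optimization problems over permutations. We rely on their theorem. It concerns an infinite family of problems and is compatible with each single value being computable. We combine the family into one problem with an uncomputable value and realize that value exactly in a GBN.

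We contribute (i) a dichotomy, assuming EXP ≠ NEXP, that identifies the nested patterns as those on which evidence selection can always be approximated additively in polynomial time, and (ii) a two-logvar GBN whose asymptotic value of information is uncomputable.

Section 2 fixes notation and states both theorems. Section 3 treats nested overlaps. Section 4 shows how crossing overlaps simulate local rules, and Sections 5 and 6 derive the lower bounds. Section 7 concludes.

## 2 Preliminaries and Notations

We use the models of Hartwig *et al.* [2021]. Means play no role and are set to zero.

### 2.1 Parameterized Gaussian Bayesian Networks

**Definition 1.** *A* model *is a directed acyclic graph of parameterized random variables (PRVs). Each PRV has a set of logvars and a positive rational noise variance, and each edge has a rational weight. Given finite domains, a PRV has one ground* atom *for each assignment to its logvars. An edge connects those atoms of its two PRVs that agree on the shared logvars. Each atom is the weighted sum of its parents plus an independent Gaussian noise term.*

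A model is *aggregation-free* if every logvar of a parent PRV is also a logvar of its child.

**Definition 2.** *A* pattern *is a finite family $\mathcal H$ of sets of logvars. A model has pattern $\mathcal H$ if the logvar set of each PRV lies in $\mathcal H$. The pattern is* crossing *if, for some logvars $X,Y$, one of its sets contains both, one contains $X$ but not $Y$, and one contains $Y$ but not $X$. Otherwise, it is* nested*.*

Being nested is the hierarchy condition known from probabilistic databases [Dalvi and Suciu, 2007].

### 2.2 Evidence Selection

Some PRVs without children and with noise variance 1 are designated as *sensors*. The atoms $H$ of all other PRVs are hidden. Let $\Sigma$ be the ground covariance matrix. We rate a *selection* $E$ of sensor atoms by one of two criteria:

$$f_I(E)=\tfrac12\log\det\Sigma_{EE},\qquad f_V(E)=\operatorname{tr}\big(\Sigma_{HE}\Sigma_{EE}^{-1}\Sigma_{EH}\big). \tag{1}$$

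The first is the mutual information between $E$ and $H$. The second is the total reduction in the variances of the hidden atoms. Both are monotone in $E$. Given a budget $B$, let $\mathrm{OPT}$ be the maximum of the criterion $f$ over $|E|\le B$.

**Definition 3.** *A* domain-lifted scheme *for a fixed model takes domain sizes at most $n$, a budget, and $\delta>0$. In time polynomial in $n$ and $1/\delta$, it returns a selection within the budget with $f(E)\ge\mathrm{OPT}-\delta$.*

**Definition 4.** *Let $\beta$ be a positive integer, and let $\mathrm{OPT}_n$ be the optimum when all domains have size $n$ and $B=\beta n$. The* rate *is $R=\lim_{n\to\infty}\mathrm{OPT}_n/n$, if the limit exists.*

A real number is *computable* if an algorithm approximates it to any requested precision.

### 2.3 Main Results

**Theorem 1.** *Fix either criterion and a pattern $\mathcal H$.*

*(a) If $\mathcal H$ is nested, every model with pattern $\mathcal H$ has a domain-lifted scheme.*

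*(b) If $\mathcal H$ is crossing, there are a model with pattern $\mathcal H$ and a constant $\delta>0$ such that computing $\mathrm{OPT}$ within $\pm\delta$ in time polynomial in the domain sizes implies EXP = NEXP.*

**Theorem 2.**

*(a) Under $f_I$, every aggregation-free model with a nested pattern has a computable rate for every $\beta$.*

*(b) For either criterion, there are an aggregation-free model with pattern $\{\{X\},\{Y\},\{X,Y\}\}$ and an integer $\beta$ whose rate exists and is Turing equivalent to the halting problem.*

## 3 Handling Nested Overlaps

This section proves part (a) of both theorems. Fix a model with $m$ PRVs and a nested pattern. We drop all logvars of domain size 1, which keeps the pattern nested.

### 3.1 General Form of the Covariance Matrix

For each logvar, consider the set of PRVs that contain it. Any two of these sets are disjoint or comparable. Order them by reverse inclusion, break ties arbitrarily, and add a root. This arranges the logvars in a tree in which the logvars of each PRV form a path from the root.

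The assignments to such paths are the nodes of a *ground tree*, and each atom sits at one node. The *level* of a node is its last logvar, and the root has a level of its own. Every level-preserving automorphism of the ground tree preserves the ground network, and hence $\Sigma$.

For a node $v$, let $Z_v$ be the 0/1 matrix that maps each sensor atom in the subtree of $v$ to its PRV. Its other rows are zero.

**Lemma 1.** *Let $\Theta\succeq I$ be a matrix on the sensor atoms that is invariant under these automorphisms. There are symmetric $m\times m$ matrices $C_u$, with entries $O(\|\Theta\|)$, such that the matrices*

$$K_v=I+\sum_{u\text{ in the subtree of }v}Z_uC_uZ_u^T,$$

*restricted to the sensor atoms in the subtree of $v$, satisfy $K_v\succeq I$ and $K_{\rm root}=\Theta$.*

*Proof.* By invariance, an entry of $\Theta-I$ depends only on the two PRVs $i,j$ and on the level of the lowest common ancestor $u$ of the two atoms. Call it $g_u(i,j)$. For PRVs with atoms in the subtree of $u$, put $C_u=g_u-g_{\mathrm{parent}(u)}$, where the second term is zero at the root. The sum telescopes, so $K_{\rm root}=\Theta$.

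If $v$ is not the root, take a sibling of the same level, and let $p'$ be the copy there of an atom $p$. The entry of $K_v$ at $(p,q)$ is

$$\Theta(p,q)-\Theta(p,q')=\tfrac12(e_p-e_{p'})^T\,\Theta\,(e_q-e_{q'}).$$

The vectors $(e_p-e_{p'})/\sqrt2$ are orthonormal, so $K_v\succeq I$. ∎

### 3.2 Selecting the Evidence

*Proof of Theorem 1(a).* First take $f_I$, and let $\Theta$ be the covariance matrix of the sensors. Its entries are polynomially bounded in $n$, because the ground network has polynomial size and bounded depth.

For a selection $F$ in the subtree of $v$, restrict all matrices to $F$. The *summary* of $F$ consists of

$$|F|,\qquad J_v=Z_v^TK_v^{-1}Z_v,\qquad d_v=\log\det K_v .$$

It has a fixed number of coordinates, which are polynomially bounded since $K_v\succeq I$.

Write $K_v=D+Z_vC_vZ_v^T$. The matrix $D$ is block diagonal, with a block $K_u$ for each child $u$ and a 1 for each selected atom at $v$. Thus $S=Z_v^TD^{-1}Z_v$ is the sum of the $J_u$ and a diagonal 0/1 matrix. The determinant lemma and the Woodbury identity give

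$$d_v=\sum_u d_u+\log\det(I+C_vS),\qquad J_v=S(I+C_vS)^{-1}. \tag{2}$$

In particular, $(I+C_vS)^{-1}=I-C_vJ_v$ is polynomially bounded. For two selections with matrices $S$ and $S'$,

$$J_v-J_v'=(I-J_vC_v)(S-S')(I-C_vJ_v'),$$

$$\frac{\det(I+C_vS')}{\det(I+C_vS)}=\det\big(I+(I-C_vJ_v)C_v(S'-S)\big).$$

We have $\det(I+A)\le e^{m\|A\|}$, and the two selections can be exchanged. So between actual selections, Eq. (2) magnifies differences by at most a polynomial factor.

The algorithm processes the tree bottom-up and stores a list of selections at each node. At $v$, it starts with all subsets of the sensor atoms at $v$ and merges in the lists of the children one at a time. After each merge, it keeps one selection for each cardinality and each cell of a grid of mesh $\delta'$ on the partial sums $(S,\sum_u d_u)$. The lists have size $\mathrm{poly}(n,1/\delta')$. The matrices are computed exactly and the logarithms to precision $\delta'$.

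By induction, each selection below $v$ has a listed selection of the same cardinality whose summary differs by at most some $\Delta_v$, where

$$\Delta_v\le\mathrm{poly}(n)\,\big(\delta'+\max_u\Delta_u\big).$$

The depth is fixed, so $\Delta_{\rm root}\le\mathrm{poly}(n)\,\delta'$. Choose $\delta'=\delta/\mathrm{poly}(n)$ and return the best listed selection within the budget.

For $f_V$, let $W=\Sigma_{\cdot H}\Sigma_{H\cdot}$ on the sensors. It is invariant and positive semidefinite, and $f_V(E)=\operatorname{tr}(\Theta_{EE}^{-1}W_{EE})$. For $t>0$,

$$\Big|f_V(E)-\tfrac1t\big(\log\det(\Theta+tW)_{EE}-\log\det\Theta_{EE}\big)\Big|\le\tfrac t2f_V(E)^2 .$$

Take $t=\delta/\mathrm{poly}(n)$ and run the same algorithm with joint summaries for $\Theta$ and $\Theta+tW$, using mesh $t\delta/\mathrm{poly}(n)$. ∎

### 3.3 Computing the Rate

*Proof of Theorem 2(a).* All constants below are computable from the model and $\beta$. Without aggregation, a sensor atom is a fixed linear combination of noise terms at its node and at the ancestors of that node.

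Suppose we delete the hidden noise terms of one node from $j$ selected atoms. This subtracts a positive semidefinite matrix of rank at most $m$ and trace $O(j)$ from their covariance. It therefore lowers $f_I$ by at most $O(\log(1+j))$.

Delete the noise terms and sensors at the root, at a total cost of $O(\log n)$. The subtrees of the children of the root, which we call *branches*, are now independent. There are finitely many kinds of branches and $n$ branches of each kind.

Consider a single sensor atom strictly below the top node of its branch, with the noise terms of that top node deleted too. Let $\lambda$ be the largest value of such an atom, or 0 if there is none. By Hadamard's inequality, $j$ atoms in one branch are worth at most $\lambda j+O(\log(1+j))$. Conversely, adding a maximizing atom in an unused subtree below the top node gains at least $\lambda$.

Fix $k>m$ and let $n\ge k+\beta$. Given a selection, empty every branch with more than $k$ atoms. Spend the freed budget on maximizing atoms in unused subtrees, at most $\beta$ per branch. The loss is $O(n\log k/k)$, and every branch now has at most $k+\beta$ atoms.

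Up to symmetry, there are finitely many such selections in a branch, and their values do not depend on $n$. Their best mixture is a linear program with a computable value $R_k$. Rounding its solution down loses $O_k(1)$ in total. Hence

$$R_k\le\liminf \mathrm{OPT}_n/n\le\limsup \mathrm{OPT}_n/n\le R_k+O(\log k/k).$$

So the rate exists and is computable. ∎

## 4 Encoding Rules in Crossing Overlaps

The main result of this section is that two crossing logvars can enforce arbitrary local rules on a set of permutations. The selected atoms supply the permutations.

### 4.1 Rule Systems

**Definition 5.** *A* rule system *has a finite set $\Gamma$ of generators, a finite set of labels of which some are* counted*, a radius, and a set of allowed views.*

*A* configuration *is a finite set of points with a labeling $c$ and one permutation for each generator. The* view *at a point $x$ records, for each word $w$ in the generators and their inverses of length at most the radius, the label $c(wx)$ and whether $wx=x$.*

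*A point is* violating *if its view is not allowed. We write $\mathrm{viol}$ for the number of violating points and $\mathrm{cnt}$ for the number of points with counted labels. A configuration is* valid *if $\mathrm{viol}=0$.*

**Lemma 2** (Simulation)**.** *Fix either criterion, a rule system, a penalty $P\ge1$, and a sign $\sigma\in\{1,-1\}$. There are an aggregation-free model with pattern $\{\{X\},\{Y\},\{X,Y\}\}$, an integer $\beta$, and constants $a$ and $b>0$ such that for all $n$,*

$$\max_{\text{valid}}\ \sigma\,\mathrm{cnt}\ \le\ \frac{\mathrm{OPT}_n-an}{b}\ \le\ \max_{\text{all}}\ (\sigma\,\mathrm{cnt}-P\,\mathrm{viol}). \tag{3}$$

*The maxima range over configurations with $n$ points, and an empty maximum is $-\infty$. Each of $a,b$ is rational or half the logarithm of a rational.*

The rest of the section proves the lemma. We first reduce to two kinds of rules:

- A *pair rule* forbids certain pairs $(c(x),c(sx))$ for a generator $s$.
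- A *cycle rule* has a word $w$ and a set of trigger labels. It demands $wx=x$ whenever $c(x)$ is a trigger.

Let $\varrho$ be the radius. Any configuration can be colored with a bounded number of colors so that $x$ and $wx$ have different colors whenever $wx\ne x$ and $|w|\le\varrho$. As the new label of $x$, take the table $T_x$ that lists the old label and the color of $wx$ for each $|w|\le\varrho$.

Admit only those tables that describe an allowed view when $wx=x$ is read as equality of the colors in $T_x(w)$ and $T_x(1)$. Cycle rules demand $wx=x$ whenever these colors agree. Pair rules demand $T_{sx}(w)=T_x(ws)$ and $T_x(w)=T_{sx}(ws^{-1})$ for $|w|<\varrho$.

A valid old configuration yields a valid new one with the same count. Conversely, take any new configuration and read the old labels from the entries $T_x(1)$. If no new rule fails within distance $\varrho$ of $x$, then $T_x(w)=T_{wx}(1)$ for all $|w|\le\varrho$, and so $T_x$ describes the true view at $x$. The old violations therefore number at most a constant times the new ones, and we absorb the constant into $P$. If no table is admissible, use a single uncounted label that violates a pair rule and increase $P$ by 1.

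We make two more adjustments. For each cycle rule, we add one with the empty word and the complementary trigger set. Then there are $2W$ cycle rules for some $W$, and every label triggers exactly $W$ of them. We also pad all words with identity letters to a common length $L/2\ge2$.

### 4.2 Constructing the Covariance Matrix

The points are the constants $x$ of the logvar $X$. We represent the permutations by bijections $\mu_i$ from the domain of $X$ to that of $Y$, for $i\in\Gamma\cup\{0\}$. The generator $s$ acts as $\mu_0^{-1}\mu_s$.

We introduce *slots*, each with an *index* in $\Gamma\cup\{0\}$. There is one *plain* slot for each index. Each cycle rule has its own slots $o_1,\dots,o_L$, two for each letter in the order of application. Their indices are $(s,0)$ for the letter $s$, $(0,s)$ for $s^{-1}$, and $(0,0)$ for the identity. Let $\beta$ be the number of slots.

There is a sensor PRV $D_{o,c}(X,Y)$ for each slot $o$ and label $c$. The *design* of a configuration with such bijections consists of the $\beta n$ atoms $D_{o,c(x)}(x,\mu_i(x))$, where $i$ is the index of $o$.

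Two sensor atoms *conflict* in each of the following cases:

1. They share $x$ and have different labels.
2. They have the same index and share exactly one of $x,y$.
3. They share $y$, their indices are $s$ and $0$, and their labels, in this order, are forbidden for $s$.

Atoms of the same cycle rule are *linked* as follows:

- Atoms of $o_{2j-1}$ and $o_{2j}$ that share $y$ have a link of weight $\varepsilon$.
- Atoms of $o_{2j}$ and $o_{2j+1}$ that share $x$ have a link of weight $\varepsilon$.
- Atoms of $o_L$ and $o_1$ that share $x$ have a *closing link* of weight $-\varepsilon$ if the label of the $o_1$-atom is a trigger.

Let $m$ be the number of sensor PRVs and put $\kappa=1/(16m)$. The rationals $0<\eta\le\varepsilon\le\kappa^2/100$ are chosen below. Define a matrix $K$ on the sensor atoms:

| Entry | Value |
|---|---|
| diagonal, plain slot of index 0 with a counted label | $1+\sigma\eta$ |
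| other diagonal entries | $1$ |
| conflict, same PRV | $1/4$ |
| conflict, different PRVs | $\kappa$ |
| link without conflict | weight of the link |
| all others | $0$ |

Then $K=A\,[x{=}x']+B\,[y{=}y']+C\,[x{=}x',\,y{=}y']$ for symmetric $m\times m$ matrices $A,B,C$ indexed by the PRVs. The matrices $A$ and $B$ have diagonal $1/4$ and other entries of absolute value at most $\kappa$. The matrix $C$ has diagonal at least $3/8$ and other entries of absolute value at most $3\kappa$.

Hence $8A$, $8B$, and $8C-I$ are diagonally dominant. Each is a nonnegative rational combination of matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. Since nonnegative rationals are sums of rational squares, each is a sum of matrices $uu^T$ with rational $u$.

For every such $u$, add a hidden root PRV of variance 1 with edge weights $u$ to the sensors. Its logvars are $\{X\}$, $\{Y\}$, or $\{X,Y\}$, respectively. The sensors now have covariance $8K$, and $f_V(E)=\operatorname{tr}(I-\Sigma_{EE}^{-1})$. Therefore

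$$f_I(E)=\tfrac12|E|\log8+\tfrac12\operatorname{tr}\varphi(K_{EE}),\qquad f_V(E)=\tfrac78|E|+\tfrac18\operatorname{tr}\varphi(K_{EE}), \tag{4}$$

where $\varphi(t)=\log t$ for $f_I$ and $\varphi(t)=1-1/t$ for $f_V$. Both functions are increasing and concave. Moreover, $\varphi(1+t)=\sum_{k\ge1}(-1)^{k+1}c_kt^k$ with $c_k=1/k$ or $c_k=1$.

### 4.3 The Value of a Design

For a design, let $K^*$ be the matrix that has the diagonal and the link weights above but ignores conflicts. For each cycle rule with word $w$ and each point $x$, the links of weight $\varepsilon$ form a path of $L$ atoms that leads from $x$ to $wx$. We call it a *block*.

If the rule is triggered at $x$ and $wx=x$, the closing link turns this block into a cycle. If it is triggered and $wx\ne x$, the closing link joins two different blocks, and we call the link *bad*.

Let $\alpha$ be the value of $\operatorname{tr}\varphi$ on an isolated block and $\alpha+\gamma$ its value on a block closed into a cycle. Every other component of the linked atoms has $j\ge1$ closing links, all bad, and $i\le2j$ blocks. We claim that for small $\varepsilon$, its value is at most

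$$i\alpha+j\gamma-j\varepsilon^L. \tag{5}$$

To see this, expand $\operatorname{tr}\varphi$ into closed walks, as is customary for block designs [Paterson, 1983]. A closed walk of length at most $L$ that does not wind around a cycle spans at most $L/2$ edges. It thus uses at most one closing link. These walks contribute a fixed amount per block and a fixed amount per closing link, bad or not.

The only winding walks of length at most $L$ are the $2L$ tours of a block closed into a cycle. Since $L$ is even and the closing weight is negative, they contribute $2Lc_L\varepsilon^L\ge2\varepsilon^L$. This amount is part of $\gamma$, and a bad link does not earn it.

The matrix of links has norm at most $2\varepsilon$, so longer walks contribute $O(\varepsilon^{L+1})$ per block. This proves Eq. (5) for all sufficiently small $\varepsilon$. Fix such an $\varepsilon$ that also satisfies $|\Gamma|\varepsilon^L\le\kappa^2/16$.

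A design has $2Wn$ blocks and $Wn$ closing links, and the atoms of plain slots are isolated. Put $a_0=2W\alpha+W\gamma$ and $b_0=|\varphi(1+\sigma\eta)|$. Then

$$\operatorname{tr}\varphi(K^*)\le a_0n+b_0\,\sigma\,\mathrm{cnt}-\varepsilon^L\,\#\{\text{bad links}\}, \tag{6}$$

with equality if there are no bad links. The design of a valid configuration has neither conflicts nor bad links. This gives the left inequality in Eq. (3), with $a$ and $b$ obtained from $a_0$ and $b_0$ through Eq. (4).

### 4.4 The Value of an Arbitrary Selection

By monotonicity, we may assume $|E|=\beta n$. Let $E_1$ consist of the $t$ atoms of $E$ that conflict with another atom of $E$, and let $E_0=E\setminus E_1$. Since $\varphi$ is concave,

$$\operatorname{tr}\varphi(K_{EE})\le\operatorname{tr}\varphi(K_{E_0E_0})+\operatorname{tr}\varphi(K_{E_1E_1}).$$

**Conflicting atoms.** View $K$ as a covariance matrix. The variance of an atom given a conflicting atom is at most $1+\eta-\kappa^2/(1+\eta)\le1-\kappa^2/2$.

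For $\varphi=\log$, order $E_1$ along spanning trees of its conflict graph. At least half of the atoms then have an earlier conflicting atom, and the chain rule bounds the log determinant by $-t\kappa^2/4+t\eta$. For $\varphi(t)=1-1/t$, each diagonal entry of $K_{E_1E_1}^{-1}$ is the reciprocal of a conditional variance and so is at least $1+\kappa^2/2$. In both cases,

$$\operatorname{tr}\varphi(K_{E_1E_1})\le-t\kappa^2/8 .$$

**The other atoms.** By conflicts 1 and 2, the set $E_0$ defines a partial labeling and a partial bijection for each index. Complete them arbitrarily. The design of the resulting configuration consists of $E_0$ and $t$ further atoms.

The spectrum of its matrix $K^*$ lies in $[1-3\varepsilon,1+3\varepsilon]$. By eigenvalue interlacing, deleting one atom changes $\operatorname{tr}\varphi$ by at most $6\varepsilon$. So

$$\operatorname{tr}\varphi(K_{E_0E_0})\le\operatorname{tr}\varphi(K^*)+6\varepsilon t .$$

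If a pair rule fails at $(x,s)$, two atoms of plain slots are in conflict 3, and one of them is missing from $E_0$. Hence pair rules fail at most $|\Gamma|t$ times.

We have $\kappa^2/8-6\varepsilon\ge\kappa^2/16\ge|\Gamma|\varepsilon^L$. Adding the bounds and using Eq. (6) gives

$$\operatorname{tr}\varphi(K_{EE})\le a_0n+b_0\,\sigma\,\mathrm{cnt}-\varepsilon^L\,\mathrm{viol}.$$

Finally, choose $\eta$ so small that $Pb_0\le\varepsilon^L$. This proves the right inequality in Eq. (3) and completes the proof of Lemma 2. ∎

## 5 Complexity

We use two known results on tilings with constraints between adjacent tiles.

**Lemma 3.** *(a) [Berger, 1966] Some finite tile set tiles the plane but has no doubly periodic tiling.*

*(b) [Gottesman and Irani, 2009] For some fixed tile set with a designated tile, the following problem is NEXP-complete: given $N$ in binary, can the $N\times N$ grid be tiled with the designated tile in all four corners?*

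*Proof of Theorem 1(b).* Take logvars $X,Y$ that cross and give all other logvars domain size 1. Every model from Lemma 2 is then a model with pattern $\mathcal H$.

Define a rule system with generators $e$ (east) and $u$ (up). A label holds one tile from each of the two tile sets, three optional marks *col*, *row*, *diag*, and two bits. A point with all three marks is a *corner*, and corners are counted. The rules at $x$ are:

1. $eux=uex$. The marks *col*, *row*, *diag* are invariant under $u$, $e$, $eu$, respectively. Any two marks imply the third.
2. Both tiles match those of $ex$ unless $ex$ has *col*. They match those of $ux$ unless $ux$ has *row*.
3. If $x$ is a corner, then $x$, $e^{-1}x$, $u^{-1}x$, and $e^{-1}u^{-1}x$ carry the designated tile.
4. The first bit is 0 if $x$ has *diag*, otherwise 1 if $x$ has *col*, and otherwise equal to the first bit of $e^{-1}x$. It is 0 if $ex$ has *col*. The second bit obeys the same rule with *row* and $u$.

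We claim that the $N\times N$ grid can be tiled if and only if some valid configuration on $n=N^2$ points has at most one corner.

Given a tiling, take the points $(i,j)\in\mathbb Z_N^2$. Put *col* on $i=0$, *row* on $j=0$, and *diag* on $i=j$. Add a square patch of a Berger tiling and the bits $[i<j]$ and $[j<i]$. This configuration is valid and has one corner.

Conversely, each orbit of a valid configuration unrolls to a doubly periodic labeling of $\mathbb Z^2$. By Lemma 3(a), it contains a *col* line or a *row* line. Such lines recur periodically, so rule 4 forces a *diag* line, which meets them in a corner.

If there is at most one corner, there is thus a single orbit with exactly one corner. The *col* and *row* lines cut the plane into rectangles. The lower left cells of these rectangles all represent that corner, so each rectangle is a fundamental domain with $N^2$ cells. By rule 1, the diagonal from a corner reaches the next *col* line and the next *row* line in the same step. The rectangle is therefore an $N\times N$ square, and rules 2 and 3 give the tiling.

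Apply Lemma 2 with $\sigma=-1$ and $P=2$. If a tiling exists, then $\mathrm{OPT}_n\ge an-b$. Otherwise, $\mathrm{OPT}_n\le an-2b$. Computing $\mathrm{OPT}_n$ within $b/3$ in time polynomial in $n$ hence decides a NEXP-complete problem in exponential time. ∎

## 6 An Uncomputable Rate

This section builds one rule system whose optimal density of counted points is uncomputable. The difficulty is that Lemma 2 charges only a constant for each violation. A single violation must therefore not be able to redirect a computation and collect an unbounded reward.

### 6.1 Tests

A *challenge* is a Boolean combination of conditions $wx=x$ for words $w$ in finitely many generators. A *subgroup test* is a finite list of challenges with rational probabilities. Its *value* is the supremum, over all actions of the generators by permutations of a finite set, of the probability that a random challenge holds at a uniformly random point.

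**Lemma 4** [Bowen *et al.*, 2024; 2025]**.** *The halting problem reduces to computing the value of a given subgroup test within a given rational error $\delta>0$.*

Call a test *simple* if it has three generators $g_1,g_2,g_3$ and a single challenge.

**Lemma 5.** *From any subgroup test, one can compute a simple test with the same value.*

*Proof.* Let the generators be $s_0,\dots,s_{m-1}$. By repeating challenges, assume that they are uniformly distributed and numbered $0,\dots,J-1$, with $J\ge\max(m,3)$. Read $s_i$ as $g_2^{-i}g_1g_2^i$. Call a point $y$ *marked* if $g_3$ fixes $y$ but none of $g_2y,\dots,g_2^{J-1}y$.

The new challenge holds at $x$ if, for some $j<J$, the point $y=g_2^{-j}x$ satisfies two conditions. First, challenge $j$ holds at $y$. Second, $y$ and all points visited from $y$ along the words of that challenge, one letter $s_i^{\pm1}$ at a time, are marked.

Consider an action on $n$ points with marked set $Z$. The sets $g_2^jZ$ for $j<J$ are disjoint, so $J|Z|\le n$. Extend the partial maps induced by the $s_i$ on $Z$ to permutations of $Z$. Each accepted point yields its own pair $(j,y)$ that passes the old test in this action. So the new value is at most the old one.

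Conversely, let the $s_i$ act on $\Omega$. On $\Omega\times\mathbb Z_J$, let $g_2$ shift the layers. Let $g_1$ act as $s_i$ on layer $i<m$ and trivially elsewhere. Let $g_3$ fix layer 0 and permute the other layers cyclically. This action has the same acceptance probability. ∎

Enumerate all simple tests in nonempty disjunctive normal form, and let $\tau_k$ be the value of test $k\ge1$. We evaluate a test at a point by a program with one register that holds a word and two bits, *all* and *any*:

| Instruction | Bits | Register |
|---|---|---|
| `new` | *all* ← 1, *any* ← 0 | reset |
| `mul` $g$, for $g\in\{g_i^{\pm1}\}$ | unchanged | multiplied by $g$ on the left |
| `fix` / `move` | *all* ← *all* ∧ [the register fixes / moves the point] | reset |
| `or` | *any* ← *any* ∨ *all*, then *all* ← 1 | reset |
| `mark`, `idle`, `pay` | unchanged | unchanged |

*Stage* $k$ begins with `new` and $k$ copies of `mark`. It then evaluates test $k$ into the bit *any*, ending with `or`. Let $T_k$ be the number of instructions up to this point. The stage ends with $k+T_k$ copies of `idle` and one `pay`.

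A Turing machine can emit all stages in order. We simulate it by a cellular automaton on the cells $0,1,2,\dots$ with a radius-one update function $\psi$ that maps three blanks to a blank. Cell 0 sees a fixed boundary symbol on its left, and at time 0 it is the only nonblank cell. The symbol in cell 0 determines the current instruction. This instruction is `idle` at time 0 and whenever the machine is busy.

Let $s_k$ be the time of the last `or` of stage $k$, and let $t_k$ be the time of its `pay`. Both are computable, and

$$2^{-(t_k-s_k)}\,T_k\le2^{-k}. \tag{7}$$

Define

$$\theta=\tfrac14\sum_{k\ge1}2^{-t_k}\tau_k .$$

### 6.2 One Rule System for All Tests

The intended configurations contain many copies of each row of the automaton. Two copies at time $t-1$ merge into one at time $t$, as in the canopy tree [Aizenman and Warzel, 2006]. This halving limits the influence of a violation.

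The generators are $g_1,g_2,g_3$, the register $h$, the right neighbor $r$, two predecessors $p_0,p_1$, and a spacer $q$. A label contains:

- the flags *head* and *start*,
- a symbol of the automaton and the bits *all* and *any*,
- a *side* bit, and one domain bit for each of $r,p_0,p_1$.

We say that $rx$ is *defined* if $x$ has the domain bit of $r$. We say that $p_jx$ is *defined* if $x$ has the domain bit of $p_j$ and $p_jx$ has side $j$. A composite is defined if all its steps are, and the symbol of an undefined point is read as blank. The counted points are the heads with instruction `pay` and *any* $=1$.

The rules at $x$ are the following, for both $j\in\{0,1\}$ and with $x'=p_jx$.

1. If $x$ is a start, then it is a head with the initial symbol, $rx$ is undefined, and none of $qx,q^2x,q^3x$ is a start.
2. If $x$ is a head but not a start, then $x'$ is defined and is a head. The symbol of $x$ is $\psi$ of the boundary symbol and the symbols of $x',rx'$.
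3. If $x'$ is defined, then $rx$ is defined, and its symbol is $\psi$ of the symbols of $x',rx',r^2x'$. If $rx'$ is also defined, then $p_jrx$ is defined and equals $rx'$. If $x'$ is defined and $rx'$ is not, then $r^2x$ is undefined.
4. If $x$ is a head but not a start, then:
   - For each $g\in\{g_i^{\pm1}\}$, the point $gx$ is a head, is not a start, and has the same instruction as $x$. Unless this instruction is `new`, we have $p_jgx=gx'$.
   - The bits of $x$ arise from those of $x'$ by the instruction of $x$. Here, "the register fixes the point" means $hx'=x'$.
   - If the instruction resets the register, then $hx=x$. Otherwise, $p_jhx=ghx'$, where $g$ is the letter of a `mul` or else the identity.

**Lemma 6.** *Every configuration with $n$ points satisfies $\mathrm{cnt}\le\theta n+8\,\mathrm{viol}$. For every $n$, there is a valid configuration with $\mathrm{cnt}\ge\theta n-o(n)$.*

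*Proof of the lower bound.* Fix $K$ and nearly optimal actions on sets $\Omega_1,\dots,\Omega_K$ for the first $K$ tests. Take the points $(t,i,\xi,z)$ with

$$0\le i\le t\le t_K,\qquad \xi\in\{0,1\}^{t_K-t},\qquad z\in\Omega_1\times\dots\times\Omega_K .$$

Such a point carries the symbol of cell $i$ at time $t$. It is a head if $i=0$ and a start if $t=0$. Its side is the first bit of $\xi$, if there is one. For $i<t$, the map $r$ increases $i$, and $p_j$ sends the point to $(t-1,i,j\xi,z)$. These maps are undefined elsewhere, and we extend them to permutations arbitrarily.

On the heads from the $k$-th `new` until just before the next one, the $g_i$ act on the coordinate $\Omega_k$. There, $h$ acts as the current register word, and the bits follow the program. On all other points, these maps are trivial and the bits are 0.

With $N_0$ starts, there are fewer than $N_0\sum_t(t+1)2^{-t}=4N_0$ points. Add points without flags or domain bits to reach $4N_0$, and let $q$ consist of 4-cycles with one start each. All rules hold.

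There are $2^{-t_k}N_0$ heads at time $t_k$, and the counted fraction among them is the acceptance probability on $\Omega_k$. So the density of counted points can be brought arbitrarily close to $\theta$. Disjoint copies and boundedly many extra points give every large $n$. ∎

*Proof of the upper bound.* Fix a configuration and draw an infinite sequence $\omega$ of fair bits. Put $\phi_s=p_{\omega_s}\cdots p_{\omega_1}$. The *walk* of a head $z$ is $z,\phi_1z,\phi_2z,\dots$, stopped at the first start or violating point.

By rule 2, all steps of a walk are defined. The side bits therefore allow us to recover $z$ and $\omega_1,\dots,\omega_s$ from the point reached at depth $s$. Hence for every point $y$,

$$\sum_z\Pr[\text{the walk of }z\text{ is at }y\text{ at depth }s]\le2^{-s}. \tag{8}$$

In particular, all walks are finite almost surely.

*Step 1: Few heads are affected by violations.* Call $z$ *clean of time $t$* if its walk stops at depth $t$ and no defined point $r^i\phi_sz$ with $i\le s\le t$ is violating. Let $Y_t$ be the set of these heads and $U$ the set of heads that are not clean.

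By rule 1, at most $n/4$ starts are nonviolating. So Eq. (8) gives

$$\mathbb E|Y_t|\le2^{-t}n/4,\qquad \mathbb E|U|\le\mathrm{viol}\cdot\sum_{s\ge0}(s+1)2^{-s}=4\,\mathrm{viol}. \tag{9}$$

*Step 2: Clean heads see the true program.* Let $z\in Y_t$. We claim that for $i\le s\le t$, the symbol of $r^i\phi_sz$ is that of cell $i$ at time $t-s$.

For $s=t$, this is rule 1. For the step from $s+1$ to $s$, put $x=\phi_sz$ and $x'=\phi_{s+1}z$. Rule 2 handles $i=0$. Let $i\ge1$. If $r^{i-1}x'$ is defined, repeated use of rule 3 shows that it is the predecessor of $r^{i-1}x$, and rule 3 then gives the correct symbol at $r^ix$. If it is undefined, rule 3 makes $r^ix$ undefined, which matches the update of three blanks.

*Step 3: The test generators nearly preserve $Y=Y_{s_k}$.* Let $y\in Y$ and $g\in\{g_i^{\pm1}\}$. By rule 4, we have $\phi_sgy=g\phi_sy$ at all depths down to that of the last `new`, and these points carry the same instructions as the $\phi_sy$.

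Suppose that $gy$ is clean. By Step 2, the number of `mark` instructions identifies its stage, and the distance from `new` identifies its time. Thus $gy\in Y$. We conclude that $gY\subseteq Y\cup U$.

Extend the partial maps induced by the $g_i$ on $Y$ to permutations of $Y$. Call $y\in Y$ *inner* if all points visited from $y$ along the words of test $k$, under the original permutations, lie in $Y$. The first visited point outside $Y$ would lie in $U$. There are at most $T_k$ partial words and each acts bijectively, so at most $T_k|U|$ points of $Y$ are not inner.

*Step 4: Inner points evaluate the test correctly.* Let $y$ be inner. We claim that at each depth $s$ within the stage,

$$h\phi_sy=\phi_swy,$$

where $w$ is the register word at that time. This holds after a reset. For `mul` $g$, rule 4 and Step 3, applied to $wy\in Y$, give

$$p_{\omega_{s+1}}h\phi_sy=g\,\phi_{s+1}wy=\phi_{s+1}\,gwy .$$

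Canceling $p_{\omega_{s+1}}$ proves the claim for the word $gw$. Instructions that keep the register are the case $g=1$.

Hence `fix` and `move` check whether $wy=y$. The bit *any* of $y$ is thus the outcome of test $k$ in the action on $Y$, and

$$\#\{y\in Y_{s_k}:\textit{any}=1\}\le\tau_k|Y_{s_k}|+T_k|U|. \tag{10}$$

*Step 5: Summation.* Put $d=t_k-s_k$. If $z\in Y_{t_k}$, then $y=\phi_dz$ has the same bit *any* and is clean of time $s_k$ for the shifted sequence $\omega_{d+1},\omega_{d+2},\dots$. The point $y$ determines $z$ and the first $d$ bits, which are independent of the shifted sequence. With Eqs. (7), (9), and (10), this gives

$$\mathbb E\,\#\{z\in Y_{t_k}:\textit{any}=1\}\le2^{-d}\big(\tau_k2^{-s_k}n/4+T_k\,\mathbb E|U|\big)\le\tfrac n4\,2^{-t_k}\tau_k+2^{-k}\,\mathbb E|U| .$$

By Step 2, every counted point lies in $U$ or in some $Y_{t_k}$. Summing over $k$ yields

$$\mathrm{cnt}\le\theta n+2\,\mathbb E|U|\le\theta n+8\,\mathrm{viol}.\qquad∎$$

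### 6.3 The Rate

*Proof of Theorem 2(b).* Apply Lemma 2 to this rule system with $\sigma=1$ and $P=8$. By Lemma 6,

$$(a+b\theta)\,n-o(n)\le\mathrm{OPT}_n\le(a+b\theta)\,n. \tag{11}$$

So the rate is $R=a+b\theta$, where $a$ and $b>0$ are computable.

Enumerating finite actions gives computable lower bounds that converge to each $\tau_k$, and hence to $\theta$. Thus the halting problem computes $R$.

Conversely, suppose that we can approximate $R$, and with it $\theta$. Subtracting lower bounds for all other terms from $4\theta$ gives upper bounds that converge to $2^{-t_k}\tau_k$. Together with the lower bounds, they determine $\tau_k$ to any precision, uniformly in $k$. By Lemmas 4 and 5, this decides the halting problem. ∎

**Corollary 1.** *For the model of Theorem 2(b), no computable sequence of upper bounds converges to $R$. Moreover, for every computable function $g$, there are infinitely many $k$ such that $\mathrm{OPT}_n/n<R-1/k$ for all $n\le g(k)$.*

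*Proof.* The numbers $\mathrm{OPT}_n/n$ are computable by exhaustive search. By Eq. (11), they are at most $R$ and converge to $R$. If either statement failed, $R$ would be computable. ∎

## 7 Conclusion and Outlook

Arbitrary overlaps pose no obstacle to constructing a lifted joint, but they determine how hard it is to choose the evidence. Nested patterns admit domain-lifted schemes. Unless EXP = NEXP, every crossing pattern has a model without one. Already with two crossing logvars, the asymptotic value of information can be uncomputable. For such a model, no effective hierarchy of lifted relaxations converges to the rate from above, and no computable bound says how large a domain must be to reveal it.

The lower bounds have limits. They use models with many PRVs, and the dichotomy classifies patterns, not individual models. They also leave constant-factor approximation intact, which greedy selection provides for information gain. A classification of individual models remains open, as does a constant relative gap that is undecidable across models. Another question is whether the rate is computable for the smallest crossing model, with one patient effect, one medicine effect, and one test.

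## References

[Aizenman and Warzel, 2006] Michael Aizenman and Simone Warzel. The canopy graph and level statistics for random operators on trees. *Mathematical Physics, Analysis and Geometry*, 9, 2006.

[Apsel and Brafman, 2011] Udi Apsel and Ronen I. Brafman. Extended lifted inference with joint formulas. In *UAI*, 2011.

[Berger, 1966] Robert Berger. The undecidability of the domino problem. *Memoirs of the American Mathematical Society*, 66, 1966.

[Bowen *et al.*, 2024] Lewis Bowen, Michael Chapman, Alexander Lubotzky, and Thomas Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110, 2024.

[Bowen *et al.*, 2025] Lewis Bowen, Michael Chapman, and Thomas Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173, 2025.

[Dalvi and Suciu, 2007] Nilesh Dalvi and Dan Suciu. Efficient query evaluation on probabilistic databases. *The VLDB Journal*, 16(4), 2007.

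[Ghosh and Ramakrishnan, 2019] Sarthak Ghosh and C. R. Ramakrishnan. Value of information in probabilistic logic programs. arXiv:1909.08234, 2019.

[Gottesman and Irani, 2009] Daniel Gottesman and Sandy Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. In *FOCS*, 2009.

[Hartwig *et al.*, 2021] Mattis Hartwig, Tanya Braun, and Ralf Möller. Handling overlaps when lifting Gaussian Bayesian networks. In *IJCAI*, 2021.

[Ko *et al.*, 1995] Chun-Wa Ko, Jon Lee, and Maurice Queyranne. An exact algorithm for maximum entropy sampling. *Operations Research*, 43(4), 1995.

[Krause and Guestrin, 2005] Andreas Krause and Carlos Guestrin. Near-optimal nonmyopic value of information in graphical models. In *UAI*, 2005.

[Kuželka, 2021] Ondřej Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *Journal of Artificial Intelligence Research*, 70, 2021.

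[Mahalanabis and Štefankovič, 2012] Satyaki Mahalanabis and Daniel Štefankovič. Subset selection for Gaussian Markov random fields. arXiv preprint, 2012.

[Paterson, 1983] Lindsay Paterson. Circuits and efficiency in incomplete block designs. *Biometrika*, 70(1), 1983.

[Poole, 2003] David Poole. First-order probabilistic inference. In *IJCAI*, 2003.

[Radovilsky and Shimony, 2008] Yan Radovilsky and Solomon Eyal Shimony. Observation subset selection as local compilation of performance profiles. In *UAI*, 2008.

[Van den Broeck, 2011] Guy Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *NIPS*, 2011.
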